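# A Helly-type theorem for Fejér monotone sequences with application to avoiding constraint checks in projection methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection methods for feasibility problems can spend most of their time checking constraints that turn out to be satisfied. We give a geometric reason why such checks can be avoided when the constraints far outnumber the unknowns. Consider $K$ closed convex sets in $\mathbb R^I$ with nonempty intersection, and a finite sequence of infeasible points that is Fejér monotone with respect to the intersection. We prove that some constraint is violated by at least a fraction $1/(24(I+1)^2)$ of the points, and that there are $O(I^2\log(I+1))$ constraints such that every point violates one of them. Neither bound depends on $K$, on the length of the sequence or on any condition number, and the exponent 2 cannot be lowered.

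It follows that constraint generation with any Fejér monotone solver ends after $O(I^2)$ rounds if each round adds all violated constraints. It also follows that, under a suitable randomized control, any Fejér monotone sequential algorithm takes $M$ steps with $O(I^2(M+K\log K))$ expected checks. For interval linear inequalities in fixed dimension, with a feasible ball of radius $\rho$ centered within $\kappa\rho$ of the starting point ($\kappa\ge2$), we give a control under which the steps of ART3 reach a solution with $O(K+\kappa^2\log^2\kappa)$ expected checks. ART3 and ART3+ can need $K^2/2$ checks in the plane with $\kappa=4$.

*Keywords:* Convex feasibility problem; Fejér monotone sequence; Helly-type theorem; Algebraic reconstruction techniques; Constraint generation

## 1. Introduction

In planning intensity-modulated radiation therapy one chooses the intensities of $I$ beamlets so that the dose in every pixel lies between prescribed bounds. This leads to $K$ interval constraints

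$$L_k=\{x\in\mathbb R^I \mid \underline p_k\le\langle a_k,x\rangle\le\bar p_k\},\qquad a_k\ne0,\quad \underline p_k<\bar p_k, \tag{1}$$

and to the task of finding a point of $L=\bigcap_{k=1}^K L_k$. Pixels are much more numerous than beamlets. In the experiments of Herman and Chen [1], $I=515$ and $K=128{,}668$.

The algorithm ART3 [2], a descendant of the reflection method of Motzkin and Schoenberg [3], passes cyclically through the constraints and corrects the current point whenever one is violated. It terminates if $L$ is full dimensional. Herman and Chen observed that most of its checks find nothing. Their algorithm ART3+ drops satisfied constraints from its list, and restores the list when it becomes empty. They proved that ART3+ terminates and found experimentally that it is faster.

The idea was extended to other algorithms in [4], again with experimental evidence for the gain in speed. Finite convergence under wide classes of controls is proved in [5,6], and a related method of forgetting constraints is studied in [7]. Randomly sampled constraints give linear rates that depend on a condition number [8,9]. None of these works explains why a short list of constraints should be enough to guide a projection method, or bounds in terms of the dimension how often the full list must be consulted.

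We do both, using only one property of the iterates. A sequence $x^1,x^2,\dots$ is *Fejér monotone* with respect to $L$ if

$$\|x^{t+1}-c\|\le\|x^t-c\|\quad\text{for all } t \text{ and all } c\in L .$$

Our main result, Theorem 3, applies to arbitrary closed convex sets $L_k$ with $L\ne\emptyset$. Put

$$h=24(I+1)^2 .$$

Among any $N$ infeasible terms of a Fejér monotone sequence, at least $N/h$ violate one and the same constraint. Moreover, $O(I^2\log(I+1))$ of the constraints suffice to expose every infeasible term. Without monotonicity nothing of the kind holds, as one sees by placing a point just outside each edge of a regular $K$-gon.

The closest earlier work is Clarkson's [10] on linear programming. There, the optimum of any subproblem either solves the whole problem or violates one of at most $I$ constraints that determine the true optimum. Clarkson turns this fact into algorithms by sampling, accumulating violated constraints and doubling weights; see also [11]. His argument and its abstract form, the theory of violator spaces [12], need a canonical solution for each subproblem. The output of a projection method is not canonical, since it depends on the starting point and on the order of the steps.

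Theorem 3 supplies the missing fact, and our algorithms combine it with Clarkson's devices. We do not claim a faster method for linear programming. The point is that the steps of the projection method are left unchanged, and only the choice of what to check is new.

Section 2 describes two controls and states their costs. Section 3 proves the geometric theorem and Section 4 derives the costs from it. Section 5 gives lower bounds and a comparison with ART3 and ART3+. Section 6 concludes.

## 2. The algorithms

### 2.1. The iterative steps

Throughout, $K\ge2$ and $L_1,\dots,L_K$ are closed convex subsets of $\mathbb R^I$ whose intersection $L$ is nonempty. Constants implied by $O(\cdot)$ are absolute unless we say that $I$ is fixed.

A sequential algorithm maintains a point $x$, initially $x^0$. A *check* tests whether $x\in L_k$. If $x\notin L_k$, the check may be followed by a *step* $x\leftarrow U(x,k)$. A *sweep* checks all $K$ constraints at one point, and a *control* is a rule for choosing the checks and steps. We assume that

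$$\|U(x,k)-c\|\le\|x-c\|\quad\text{for all } c\in L. \tag{2}$$

The successive values of $x$, and every subsequence of them, are then Fejér monotone with respect to $L$. Relaxed projections and relaxed subgradient projections with parameters in $[0,2]$ satisfy (2).

The operator of ART3 is defined for the slabs (1). If the distance from $x$ to $L_k$ is at most half the width of $L_k$, it reflects $x$ in the nearer bounding hyperplane. Otherwise it projects $x$ onto the central hyperplane. It satisfies $U(x,k)\in L_k$, and the inequality in (2) holds even for all $c\in L_k$ [1, proof of Lemma 1].

Both controls below attach weights $w_k>0$ to the constraints. We write $w(V)=\sum_{k\in V}w_k$ and $[K]=\{1,\dots,K\}$.

### 2.2. ALGW

The first control can be used with any operator satisfying (2). It has a parameter $g\ge1$.

**Algorithm 1** (*ALGW*).

```
(1)  x ← x⁰;  w_k ← 1 for all k;  D ← 0
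(2)  loop
(3)      with probability 1/(K+1) do
(4)          V ← {k ∈ [K] : x ∉ L_k}
(5)          if V is empty then stop
(6)          if w(V) ≤ w([K])/(2g) then
(7)              w_k ← 2w_k for all k ∈ V;  D ← D+1
(8)          if D ≥ 6g ln K then w_k ← 1 for all k;  D ← 0
(9)      otherwise
(10)         draw k ∈ [K] with probability proportional to w_k
(11)         if x ∉ L_k then x ← U(x,k)
```

**Theorem 1.** *Let $U$ satisfy (2), and let $M$ and $H$ be positive integers.*

(i) *Let $g=h$. The expected number of checks made by ALGW until it stops or completes $M$ steps is $O(I^2(M+K\log K))$.*

(ii) *Let $g=20(I+1)$. The expected number of checks made by ALGW until it stops, completes $M$ steps or achieves $\operatorname{dist}(x,L)\le2^{-H}\operatorname{dist}(x^0,L)$ is $O(I(M+HK\log K))$.*

Under cyclic control, $M$ steps can cost on the order of $MK$ checks. Theorem 1 bounds the cost of finding the steps, but not their number. For ART3 the next control bounds both.

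### 2.3. ART3W

For $0<\varepsilon<1$, let $n(\varepsilon)=\lceil 16(I+1)\varepsilon^{-1}\log_2(26/\varepsilon)\rceil$. All samples are drawn independently with replacement.

**Algorithm 2** (*ART3W*).

```
(1)  x ← x⁰;  F ← ∅
(2)  repeat
(3)      S ← F ∪ {n(1/√K) indices drawn uniformly from [K]}
(4)      w_k ← 1 for all k ∈ S
(5)      repeat
(6)          W ← {n(1/(2h)) indices drawn from S in proportion to w}
(7)          x ← output of ART3 on the constraints in W, started at x
(8)          V ← {k ∈ S : x ∉ L_k}
(9)          if w(V) ≤ w(S)/(2h) then w_k ← 2w_k for all k ∈ V
(10)     until V is empty
(11)     V ← {k ∈ [K] : x ∉ L_k}
(12)     F ← F ∪ V
(13) until V is empty
```

**Theorem 2.** *Let the $L_k$ be as in (1). Suppose that $L$ contains a ball with center $z$ and radius $\rho>0$, and that $\|x^0-z\|\le\kappa\rho$ with $\kappa\ge2$. With probability one ART3W stops at a point of $L$. It never executes the sweep in Line 11 more than $h+1$ times, and its expected total number of checks is at most*

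$$(h+1)K+O\!\left(I^6\sqrt K\log^2K+I^{10}\log^2(I+1)\,\kappa^2\log\kappa\,\log K\right). \tag{3}$$

*For fixed $I$ this is $O(K+\kappa^2\log^2\kappa)$.*

The algorithm does not need to know $z$, $\rho$ or $\kappa$.

## 3. The constraints violated by a Fejér monotone sequence

**Theorem 3.** *Let $L_1,\dots,L_K$ be closed convex subsets of $\mathbb R^I$ with nonempty intersection $L$. Let $x^1,\dots,x^N$ be points outside $L$, not necessarily distinct, that form a Fejér monotone sequence with respect to $L$. Put*

$$d_t=\operatorname{dist}(x^t,L),\qquad m=\max_k\#\{t\mid x^t\notin L_k\}.$$

*Then*

(i) $N d_N^2\le5(I+1)\,m\,d_1^2$;

(ii) $N\le hm$;

(iii) *there is a set of $O(I^2\log(I+1))$ constraints such that every $x^t$ violates at least one of them.*

Part (iii) extends to infinite sequences, because one of the finitely many subsets of $[K]$ must serve for arbitrarily long initial segments. Part (ii) has the following deterministic consequence.

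**Corollary 4.** *Suppose that an algorithm alternates between sweeps and moves. Each move leads to a point satisfying all constraints found violated in earlier sweeps, and does not increase the distance to any point of $L$. Then at most $h$ sweeps find a violated constraint.*

**Proof.** The points at which these sweeps take place form a Fejér monotone sequence, and each constraint is violated by at most one of them. Apply (ii) with $m=1$. □

The proof of Theorem 3 rests on two rank estimates. The first limits the number of points at comparable distances from the end of the sequence. The second limits the number of different scales. We begin with two normalizations.

Let $x^{N+1}$ be the projection of $x^N$ onto $L$. The extended sequence is still Fejér monotone. Translate so that $x^{N+1}=0$, and put $r_t=\|x^t\|$. Since $0\in L$,

$$r_1\ge\dots\ge r_N=d_N>0,\qquad d_t\le r_t .$$

The points $x^i,\dots,x^{N+1}$ all lie within $d_i$ of the projection of $x^i$ onto $L$. Hence

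$$d_u\le d_i,\qquad \|x^i-x^u\|\le2d_i,\qquad r_u\le 2d_i\qquad(i\le u\le N). \tag{4}$$

Next we pass to linear inequalities. For each $k$, take the convex hull of those of $x^1,\dots,x^{N+1}$ that belong to $L_k$. Describe this polytope by finitely many inequalities $s(c)\ge0$ with $s$ affine. Let $(s_\alpha)$ be the list of all these functions, for all $k$, together with the constant function 1. The polyhedron

$$P=\{c\mid s_\alpha(c)\ge0\text{ for all }\alpha\}$$

satisfies $0\in P\subseteq L$. If $s_\alpha$ comes from $L_k$ and $s_\alpha(x^t)<0$, then $x^t\notin L_k$. In particular, each $s_\alpha$ is negative at no more than $m$ terms of the sequence.

For $1\le t\le N$, the function $c\mapsto\|x^t-c\|^2-\|x^{t+1}-c\|^2$ is affine and nonnegative on $P$. By Farkas' lemma there are $\lambda_{t\alpha}\ge0$ such that

$$\|x^t-c\|^2-\|x^{t+1}-c\|^2=\sum_\alpha\lambda_{t\alpha}s_\alpha(c)\quad\text{for all }c\in\mathbb R^I.$$

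Put $\Lambda_{i\alpha}=\sum_{t=i}^N\lambda_{t\alpha}$. These coefficients are nonincreasing in $i$, and

$$\|x^i-c\|^2-\|c\|^2=\sum_\alpha\Lambda_{i\alpha}s_\alpha(c). \tag{5}$$

Write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. In the next two lemmas $i$ is fixed and, for $i\le u\le N$,

$$f_\alpha=\Lambda_{i\alpha}s_\alpha,\qquad \nu_u=\sum_\alpha f_\alpha(x^u)^-,\qquad \tau_u=\sum_\alpha|f_\alpha(x^u)| .$$

**Lemma 5.** *For $i\le u\le N$ we have $\nu_u>0$ and*

$$\frac{\nu_u}{\tau_u}\ge\frac{r_u^2}{4d_i^2+r_u^2}\ge\frac{r_u^2}{5r_i^2}.$$

**Proof.** Since $\Lambda_{i\alpha}\ge\Lambda_{u\alpha}\ge0$, identity (5) for the index $u$ gives

$$\nu_u\ge\sum_\alpha\Lambda_{u\alpha}s_\alpha(x^u)^-\ge-\sum_\alpha\Lambda_{u\alpha}s_\alpha(x^u)=r_u^2 .$$

Identity (5) for the index $i$, together with (4), gives

$$\tau_u=\sum_\alpha f_\alpha(x^u)+2\nu_u=\|x^i-x^u\|^2-r_u^2+2\nu_u\le(4d_i^2-r_u^2)+2\nu_u .$$

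The term in parentheses is nonnegative by (4). Therefore $\tau_u/\nu_u\le(4d_i^2-r_u^2)/r_u^2+2$, which is the first inequality. The second follows from $d_i\le r_i$ and $r_u\le r_i$. □

The next proof compares the trace of a matrix with its rank, a classical device; see [13].

**Lemma 6.** $\displaystyle\sum_{u=i}^N\nu_u/\tau_u\le(I+1)m$.

**Proof.** For $i\le t,u\le N$, define

$$Z_{tu}=-\frac1{\tau_u}\sum_{\alpha:\,f_\alpha(x^t)<0}f_\alpha(x^u).$$

Each row of $Z$ consists of the values of an affine function at the points $x^u$, divided by the numbers $\tau_u$. So $Z$ has rank at most $I+1$, and hence at most $I+1$ nonzero eigenvalues, counted with multiplicity.

Each $\alpha$ occurs in at most $m$ rows, so $\sum_t|Z_{tu}|\le m$ for every $u$. Thus every eigenvalue has modulus at most $m$, and the trace is at most $(I+1)m$. Finally, $Z_{uu}=\nu_u/\tau_u$. □

**Lemma 7.** *Any unit vectors $v_1,\dots,v_J\in\mathbb R^I$ satisfy $\sum_{i,j}\langle v_i,v_j\rangle^+\ge J^2/(2I)$.*

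**Proof.** Their Gram matrix $G$ has trace $J$ and rank at most $I$. The Cauchy–Schwarz inequality for its eigenvalues gives $\sum G_{ij}^2\ge J^2/I$. Since $|G_{ij}|\le1$ and $\sum G_{ij}=\|\sum v_i\|^2\ge0$, we also have $\sum G_{ij}^2\le\sum|G_{ij}|\le2\sum G_{ij}^+$. □

The last preliminary result is used only for part (iii). It is the additive-error sampling theorem for the function $a\mapsto a^+$ of Mai, Musco and Rao [14], which builds on [15,16]. We state it for accuracy $1/25$ and for the coefficient vectors in $\mathbb R^{I+1}$ of the functions $-f_\alpha$.

**Lemma 8.** *For every finite list $(f_\alpha)$ of affine functions on $\mathbb R^I$, there are a set $\Gamma$ of $O(I\log(I+1))$ indices and numbers $\omega_\alpha>0$ such that, for all $c\in\mathbb R^I$,*

$$\Big|\sum_{\alpha\in\Gamma}\omega_\alpha f_\alpha(c)^--\sum_\alpha f_\alpha(c)^-\Big|\le\frac1{25}\sum_\alpha|f_\alpha(c)| .$$

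**Proof of Theorem 3.** (i) Take $i=1$. Since $r_u\ge d_N$ and $d_N\le d_1$, Lemma 5 gives $\nu_u/\tau_u\ge d_N^2/(5d_1^2)$ for every $u$. Now apply Lemma 6.

(ii) Put $A=5(I+1)m$ and $T_i=\sum_{u=i}^Nr_u^2$, with $T_{N+1}=0$. Lemmas 5 and 6 give $T_i\le Ar_i^2$ for every $i$. Hence

$$r_u=\frac{T_u-T_{u+1}}{r_u}\le\sqrt A\,\frac{T_u-T_{u+1}}{\sqrt{T_u}}\le2\sqrt A\left(\sqrt{T_u}-\sqrt{T_{u+1}}\right),$$

and summation yields

$$\sum_{u=i}^Nr_u\le2\sqrt{AT_i}\le2Ar_i. \tag{6}$$

By (5), the polyhedron $P$ lies in each half-space

$$B_j=\{c\mid\langle x^j,c\rangle\le r_j^2/2\}.$$

Thus the complement of $B_j$ and the sets $\{s_\alpha\ge0\}$ have empty intersection. By Helly's theorem, at most $I+1$ of these convex sets already have empty intersection. The complement of $B_j$ must be among them, because $P\neq\emptyset$. So there is a set $\Delta_j$ of at most $I$ indices such that

$$c\notin B_j\ \Longrightarrow\ s_\alpha(c)<0\text{ for some }\alpha\in\Delta_j. \tag{7}$$

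In particular, at most $Im$ terms of the sequence lie outside $B_j$.

Let $v_t=x^t/r_t$. If $x^i\in B_j$, then

$$\langle v_i,v_j\rangle\le\frac{r_j}{2r_i}. \tag{8}$$

For the other pairs, of which there are at most $NIm$, we use $\langle v_i,v_j\rangle\le1$. Lemma 7 and (6) now give

$$\frac{N^2}{2I}\le2\sum_{i\le j}\langle v_i,v_j\rangle^+\le2NIm+\sum_{i\le j}\frac{r_j}{r_i}\le2N(Im+A).$$

Therefore $N\le4I(6I+5)m\le hm$.

(iii) Say that an index $\alpha$ *exposes* $x^u$ if $s_\alpha(x^u)<0$. It suffices to expose all the points with $O(I^2\log(I+1))$ indices, and then to take the constraints from which these indices come.

For each $i$, let $\Gamma_i$ be the set given by Lemma 8 for the functions $f_\alpha=\Lambda_{i\alpha}s_\alpha$. If $u\ge i$ and $r_u\ge r_i/2$, then $\nu_u\ge\tau_u/20>\tau_u/25$ by Lemma 5. Hence some index in $\Gamma_i$ exposes $x^u$.

We select indices in stages, working backwards through the sequence. At stage $p$, let $j_p$ be the largest $u$ for which $x^u$ is not yet exposed, and let $i_p$ be the smallest $i$ with $r_i\le2r_{j_p}$. Select all of $\Gamma_{i_p}\cup\Delta_{j_p}$. This exposes every $x^u$ with $i_p\le u\le j_p$ and, by (7), every point outside $B_{j_p}$.

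Let $J$ be the number of stages needed to expose all the points. For $p<p'\le J$, the construction gives $r_{j_{p'}}>2^{p'-p}r_{j_p}$ and $x^{j_{p'}}\in B_{j_p}$. By (8),

$$\langle v_{j_{p'}},v_{j_p}\rangle\le2^{-(p'-p)-1}.$$

Lemma 7 for these $J$ vectors gives $J^2/(2I)\le J+2J\sum_{l\ge1}2^{-l-1}=2J$. So there are at most $4I$ stages, and each selects $O(I\log(I+1))$ indices. □

## 4. The cost of the algorithms

We first record the standard estimate for doubling weights [10,11].

**Lemma 9.** *Start with unit weights on at most $K$ indices. Suppose that $D\ge6g\ln K$ times in succession we double the weights in a set that carries at most a fraction $1/(2g)$ of the total weight. Then every index is doubled fewer than $D/g$ times.*

**Proof.** If an index is doubled $m$ times, then $2^m\le K(1+1/(2g))^D\le e^{2D/(3g)}$. Since $\ln2>2/3$, this gives $m<D/g$. □

**Proof of Theorem 1.** Consider a reset in Line 8. The $D$ points at which weights were doubled since the previous reset (or the start) lie outside $L$ and form a Fejér monotone sequence. By Lemma 9, each constraint is violated by fewer than $D/g$ of them.

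If $g=h$, this contradicts Theorem 3(ii), so no reset occurs. If $g=20(I+1)$, Theorem 3(i) shows that the distance to $L$ has at least halved between the first and the last of these points. Hence, during the part of the run considered in the theorem, the loop ends in a doubling or a stop at most $E$ times. Here $E=\lceil6g\ln K\rceil$ in case (i) and $E=H\lceil6g\ln K\rceil$ in case (ii).

Call an execution of the loop *heavy* if, at its start, the violated constraints carry more than a fraction $1/(2g)$ of the weight. Otherwise call it *light*. Given the past, a heavy execution produces a step with probability at least $\frac K{K+1}\cdot\frac1{2g}\ge\frac1{3g}$. A light one produces a doubling or a stop with probability $1/(K+1)$.

The expected number of events of either kind is the expected sum of their conditional probabilities. So the expected numbers of heavy and light executions are at most $3gM$ and $(K+1)E$, respectively. Given the past, each execution makes $2K/(K+1)<2$ checks on average. The expected number of checks is therefore at most $6gM+2(K+1)E$. □

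For Theorem 2 we need two more facts.

**Lemma 10.** *Let $0<\varepsilon<1$, and draw $n(\varepsilon)$ constraints independently from a probability distribution on the slabs (1). With probability at least $1-\varepsilon$, every point that satisfies all the drawn constraints violates a set of constraints of probability at most $\varepsilon$.*

**Proof.** We use the net theorem of [17]. For a set system of VC dimension at most $d$, an independent sample of size at least

$$\max\{4\eta^{-1}\log_2(2/\delta),\ 8d\eta^{-1}\log_2(13/\eta)\}$$

meets every set of probability greater than $\eta$, except with probability at most $\delta$.

The sets $\{k\mid\langle a_k,x\rangle<\underline p_k\}$, for $x\in\mathbb R^I$, are cut out of the points $(a_k,\underline p_k)$ by homogeneous half-spaces of $\mathbb R^{I+1}$. Their VC dimension is thus at most $I+1$. The same holds for the upper bounds. Apply the net theorem to both systems with $\eta=\delta=\varepsilon/2$. □

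**Lemma 11.** *Let ART3 be applied to $J$ slabs whose intersection $L'$ contains a ball with center $z$ and radius $\rho>0$. If it starts within $\kappa\rho$ of $z$, where $\kappa\ge2$, then it stops after $O(J^2\kappa^2\log\kappa)$ checks.*

**Proof.** We begin with the usual consequences of an interior point; compare [18]. Let $y^t$ be the point after $t$ checks, with the sequence continued as a constant if ART3 stops. Put $\ell_t=\sum_{u\ge t}\|y^{u+1}-y^u\|$. If a step has unit direction $e$, the Fejér inequality for the point $z-\rho e\in L'$ reads

$$\|y^{t+1}-z\|^2\le\|y^t-z\|^2-2\rho\|y^{t+1}-y^t\|.$$

So the sequence converges to some $y^*$, and $2\rho\ell_t\le\|y^t-z\|^2-\|y^*-z\|^2$. It follows that

$$\ell_0\le\kappa^2\rho/2,\qquad \|y^t-y^*\|\le\ell_t\le\kappa\|y^t-y^*\|. \tag{9}$$

Suppose that a pass through the slabs begins at $y^t$ and that its steps have total length $\sigma$. Every slab contains a point within $\sigma$ of $y^t$, and it also contains the ball. By convexity it contains $c=(\rho y^t+\sigma z)/(\rho+\sigma)$. Thus $c\in L'$ and $\|y^t-c\|\le\kappa\sigma$. As the lengths of the passes tend to zero, $y^*\in L'$.

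Fejér monotonicity with respect to $c$ gives $\|y^t-y^*\|\le2\kappa\sigma$, and so $\ell_t\le2\kappa^2\sigma$. Each pass therefore multiplies $\ell$ by at most $1-1/(2\kappa^2)$. A block of $Q=\lceil2\kappa^2\ln(2\kappa^2)\rceil$ passes multiplies it by less than $1/(2\kappa^2)$.

After the first block, $\ell_t\le\rho$. From then on the point is within $\rho$ of every slab, so all steps are reflections. Suppose that a later block begins at time $t$ with $\ell_t>0$. Among the hyperplanes used for reflections from time $t$ on, choose one whose distance $\gamma$ from $y^*$ is largest. A reflection of length $l$ in a hyperplane at distance $\gamma'$ from $y^*$ lowers the squared distance to $y^*$ by exactly $2\gamma'l$. Summing over all these reflections and using (9), we obtain

$$\ell_t^2/\kappa^2\le\|y^t-y^*\|^2\le2\gamma\ell_t .$$

So $\gamma\ge\ell_t/(2\kappa^2)$. After the block, all points are at distance less than $\gamma$ from $y^*$, and the chosen hyperplane is never used again. Thus each such block contains the last use of one of the $2J$ bounding hyperplanes. ART3 therefore stops within $(2J+1)Q+1$ passes. □

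**Proof of Theorem 2.** Whenever Line 11 is reached, $x$ satisfies all constraints in $F$. By Corollary 4, that line is executed at most $h+1$ times.

The point $x$ always remains within $\kappa\rho$ of $z$. Since $n(1/(2h))=O(I^3\log(I+1))$, Lemma 11 bounds the number of checks in each execution of Line 7 by

$$T=O(I^6\log^2(I+1)\,\kappa^2\log\kappa).$$

Fix a set $S$ chosen in Line 3. The inner loop takes steps only for constraints in $S$, so its points are Fejér monotone with respect to $\bigcap_{k\in S}L_k$. Apply Theorem 3(ii) to this subfamily. Together with Lemma 9, it shows that fewer than $6h\ln K$ doublings occur with $V\ne\emptyset$.

By Lemma 10, each execution of the inner loop satisfies the condition in Line 9 with conditional probability at least $1/2$. It then either makes such a doubling or ends the loop. Given $S$ and the past, the inner loop thus costs at most $2\lceil6h\ln K\rceil(|S|+T)$ expected checks.

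Lemma 10, applied to the sample in Line 3, shows that the set $V$ in Line 11 has expected size at most $\sqrt K+K/\sqrt K=2\sqrt K$. The final set $F$ therefore has expected size at most $2(h+1)\sqrt K$, and each $S$ has expected size $O(I^2\sqrt K\log K)$. Summing over at most $h+1$ executions of the outer loop gives (3). In particular the algorithm stops with probability one, and it stops only when $x\in L$.

For the last assertion, note that $\kappa^2\log\kappa\log K=O(K)$ if $K\ge\kappa^4$, while $\log K\le4\log\kappa$ otherwise. □

## 5. Examples

### 5.1. The exponent of the dimension

**Theorem 12.** *Let $I\ge3$ and $n=\lfloor(I+1)/2\rfloor$. There are $n^2+n$ constraints of the form (1), with $L$ full dimensional, and a Fejér monotone sequence of $n^2$ points such that each point violates exactly one constraint and no two points violate the same one.*

Thus the order $I^2$ in Theorem 3(ii) and Corollary 4 is exact, and Theorem 3(iii) is sharp up to the logarithm.

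**Proof.** We work with pairs $(y,\xi)$, where $y\in\mathbb R^n$, $\xi\in\mathbb R^n$ and $\sum_i\xi_i=0$. This space has dimension $2n-1$. If $I=2n$, we add an unused coordinate.

Choose unit vectors $u_1,\dots,u_n\in\mathbb R^n$ with $\langle u_j,u_l\rangle=-1/n$ for $j\ne l$. Their Gram matrix is positive definite, so they exist and form a basis. Put

$$q=\frac1{16n^3},\qquad b_j=(2n^2)^j,\qquad \varphi_j(y)=\frac{q^j}4-\langle u_j,y\rangle .$$

Write $y=\sum_j\eta_ju_j$, and let $\delta>0$ be small. The constraints are

$$0\le\eta_j\le2q^j,\qquad \delta b_j\varphi_j(y)+\xi_i\ge0\qquad(1\le i,j\le n). \tag{10}$$

We label the constraints of the second kind by $(j,i)$. All the inequalities hold strictly when $\xi=0$ and the $\eta_j$ are small and positive, so $L$ is full dimensional.

The points, in lexicographic order of $(j,i)$, are $x^{ji}=(y^{ji},\xi^{ji})$ with

$$y^{ji}=(2-i/n)\,q^ju_j,\qquad \xi^{ji}=2\delta b_jq^j(\mathbf 1-ne_i),$$

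where $\mathbf 1$ is the vector of ones and $e_i$ is the $i$th coordinate vector.

*The violated constraints.* All the points satisfy the bounds on $\eta$. Since $-2q^j<\varphi_j(y^{ji})<0$, the point $x^{ji}$ violates $(j,i)$ and satisfies $(j,i')$ for $i'\ne i$.

Every coordinate of $\xi^{ji}$ is at least $-2n\delta b_jq^j$. So it remains to show that $b_l\varphi_l(y^{ji})\ge2nb_jq^j$ for $l\ne j$. If $l>j$, this follows from $\varphi_l(y^{ji})\ge q^j/n$ and $b_l\ge2n^2b_j$. If $l<j$, it follows from $\varphi_l(y^{ji})\ge q^l/4$ and $b_lq^l=(8n)^{-l}\ge8nb_jq^j$.

*Fejér monotonicity.* Let $(y,\xi)\in L$. Summing the constraints $(j,i)$ over $i$ gives $\varphi_j(y)\ge0$. So $y$ lies in the compact set

$$Y=\{y\mid 0\le\eta_j\le2q^j\text{ and }\langle u_j,y\rangle\le q^j/4\text{ for all }j\},$$

which does not depend on $\delta$. The inequalities $\xi_i\ge-\delta b_1\varphi_1(y)$ and $\sum_i\xi_i=0$ show that $\xi\to0$ uniformly on $L$ as $\delta\to0$. The vectors $\xi^{ji}$ tend to zero as well. By compactness, it suffices to prove that the distances from each $y\in Y$ to the successive points $y^{ji}$ decrease strictly.

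For fixed $j$ this is clear, because $\|\theta q^ju_j-y\|$ is strictly increasing in $\theta$ for $\theta\ge1/4$. Now consider the passage from $y^{jn}=q^ju_j$ to $y^{j+1,1}=\beta u_{j+1}$, where $0<\beta<2q^{j+1}$. We have

$$\langle u_{j+1},y\rangle-\langle u_j,y\rangle=(1+1/n)(\eta_{j+1}-\eta_j)\ge-3q^j .$$

Since $q\le1/128$, it follows that

$$\begin{aligned}\|q^ju_j-y\|^2-\|\beta u_{j+1}-y\|^2&\ge q^{2j}-\beta^2-2(q^j-\beta)\langle u_j,y\rangle-6\beta q^j\\&\ge q^{2j}\left(\tfrac12-4q^2-12q\right)>0.\end{aligned}$$

Finally, we turn each constraint $(j,i)$ into a slab by adding an upper bound so large that it holds on $L$ and at all the points. □

**Corollary 13.** *Let $I\ge3$, $n=\lfloor(I+1)/2\rfloor$ and $K\ge2n^2$. Consider any control, possibly randomized, that learns about the indexed constraints only through checks at the current point. There are $K$ interval constraints, an operator satisfying (2) and a starting point such that $n^2$ steps reach $L$, but the control needs at least $n^2K/4$ expected checks to take them.*

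**Proof.** Pad the system (10) to $K$ constraints by repeating a bound on $\eta$, and number the constraints in a uniformly random order. Start at the first of the $n^2$ points. Let $U$ send each of these points to the next one, and send the last one, and every other point, to its projection onto $L$.

On arrival at the $t$th point, the only violated index is uniformly distributed, given the past, over the $K-t+1$ indices not yet used in a step. Finding it takes at least $(K-t+2)/2\ge K/4$ expected checks. Summing over $t$ proves the bound on average, and hence for some numbering. □

For general operators satisfying (2), the term $I^2K\log K$ in Theorem 1(i) is therefore optimal up to the logarithm.

### 5.2. The number of checks per step

In the hyperplane $\sum_i\xi_i=0$ of $\mathbb R^{I+1}$, take the constraints $\xi_i\ge0$, so that $L=\{0\}$. Let $U$ lead through the points $\theta_t(\mathbf 1-(I+1)e_{i_t})$. Here the $\theta_t$ decrease strictly within $(1/2,1]$ and the indices $i_t$ are independent and uniform.

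Each point violates only constraint $i_t$, and the distance to $L$ never halves. A control that sees only the outcomes of its checks needs more than $I/2$ expected checks per step. So the term $IM$ in Theorem 1(ii) has the right order for such controls.

### 5.3. Comparison of ART3, ART3+ and ART3W

*Many constraints.* Let $K$ be even. Take unit vectors $u_0,u_1\in\mathbb R^2$ with $\langle u_0,u_1\rangle=-1/2$, and put $u_k=u_{k\bmod2}$. Consider the slabs

$$-\tfrac{13}{30}\,4^{-k}\le\langle u_k,x\rangle\le2\qquad(0\le k<K),$$

listed in the order $0,2,\dots,K-2,1,3,\dots,K-1$, and the points $x^t=-\tfrac{16}{15}4^{-t}(u_t+\tfrac14u_{t+1})$. Direct computation gives

$$\langle u_t,x^t\rangle=-\tfrac{14}{15}4^{-t},\qquad\langle u_{t+1},x^t\rangle=\tfrac4{15}4^{-t},\qquad x^{t+1}-x^t=4^{-t}u_t .$$

Hence $x^t$ violates constraint $k$ exactly when $k\ge t$ and $k-t$ is even, and the ART3 step for constraint $t$ takes $x^t$ to $x^{t+1}$.

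A pass starting from $x^{2j}$ therefore takes steps only for constraints $2j$ and $2j+1$. ART3+ rechecks these two, finds them satisfied and restores the full list. Started at $x^0$, both algorithms make at least $K^2/2$ checks. The unit ball centered at $2(u_0+u_1)$ is feasible, so we may take $\kappa=4$, and ART3W makes $O(K)$ expected checks.

*A thin feasible region.* Let $\kappa\ge10$. In the plane, take two slabs of half-width 1 whose central lines meet at the origin at an angle $\theta$ with $\sin\theta=5/\kappa$. Add $K-2$ slabs that contain the disc of radius $\kappa$ about the origin. Start on one central line at distance $\kappa$ from the origin.

While $\|x\|\ge\kappa/2$, the only possible ART3 step projects $x$ onto the other central line, and this multiplies $\|x\|^2$ by $1-25/\kappa^2$. Every control therefore takes at least $M_0=3\kappa^2/100$ steps.

Call a control *nonadaptive* if its sequence of checked indices is chosen, possibly at random, independently of the constraints and of the outcomes of the checks. Place the two thin slabs at random positions in the list. Among the first $KM_0/4$ checks of a nonadaptive control, at most $M_0/2$ fall on these slabs on average. By Markov's inequality, the control needs $\Omega(K\kappa^2)$ expected checks for some placement.

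Table 1 collects these bounds.

**Table 1.** Worst-case expected number of checks for the ART3 operator in the plane, for $\kappa\ge10$.

| Control | Checks |
|---|---|
| ART3 and ART3+ | $\Omega(K^2)$ |
| Any nonadaptive control | $\Omega(K\kappa^2)$ |
| ART3W | $O(K+\kappa^2\log^2\kappa)$ |
| Any control that checks every constraint before stopping | $\Omega(K+\kappa^2)$ |

## 6. Conclusions

Fejér monotonicity alone forces the infeasibility of all the iterates to be visible in a set of constraints whose size depends only on the dimension. A control can exploit this without changing the steps of the algorithm. For the steps of ART3 in fixed dimension, the costs due to the number of constraints and to the thinness of the feasible region then add instead of multiplying.

These are worst-case results, and we report no numerical experiments. The constant $h$ exceeds $K$ in the treatment plans of [1], so our bounds do not predict a gain at that size. We do not know whether the logarithm in Theorem 3(iii) can be removed. The operator in Corollary 13 is not that of ART3, and it remains open whether ART3 itself admits a control with only $O(I)$ sweeps and otherwise comparable cost.
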